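# Stable Oracle-Efficient Learning: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle-efficient learners handle exponentially many decisions by giving an offline optimization oracle the observed data together with a few synthetic examples. The synthetic losses form a *perturbation translation matrix* (PTM). Analyses of small-loss regret and of differential privacy require the learner to be multiplicatively stable. They obtain this from sufficient conditions on the PTM, such as approximability, at a cost polynomial in an inverse margin. We determine which PTMs permit stable learning of all bounded losses. Call two decisions close if their regrets on every weighting of the synthetic examples agree up to a factor near one, and let $\kappa$ measure the largest crowd of close decisions. The number of samples and queries needed lies between $\kappa^{\Omega(1)}$ and a polynomial in $\kappa$, the number of columns, and the bit length of an entry. In particular, the dependence on the approximability parameter falls from polynomial to polylogarithmic. Small $\kappa$ is also necessary for online learning. It is not sufficient: regret must remain polynomial in the approximability parameter, which separates the two tasks exponentially.

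## 1 Introduction

In online learning, a learner chooses a decision $k_t\in[K]$ in each of $T$ rounds, sees an outcome $y_t\in\mathcal Y$, and pays $f(k_t,y_t)\in[0,1]$. Its regret is its total loss minus the loss $L_T^*$ of the best fixed decision. When $K$ is exponentially large, one commonly assumes an *offline oracle*, which maps a weighted dataset $\{(w_i,y_i)\}$ to an element of

$$\operatorname*{argmin}_{k\in[K]}\ \sum_i w_i f(k,y_i).$$

This oracle alone does not suffice for efficient online learning (Hazan and Koren, 2016). Dudík et al. (2020) supplement it with $N\ll K$ synthetic datasets, whose losses are the columns of a PTM $\Gamma\in[0,1]^{K\times N}$. Their generalized follow-the-perturbed-leader algorithm (GFTPL) adds these datasets with random weights. It has low regret when $\Gamma$ is *admissible*.

Wang, Hu, Muthukumar and Abernethy (2022) obtain regret of order $\sqrt{L_T^*}$ through a stronger property: the ratio between the probabilities of a decision before and after one more outcome is bounded. They derive it from a second condition, *$\gamma$-approximability*, and show that the two conditions are incomparable. The two-sided form of their property is pure differential privacy. We call it *stability*.

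These conditions are only sufficient. They also rest on additive margins, so the resulting bounds can be exponential in the bit length of an entry of $\Gamma$. This leaves a basic question: which matrices can be used by *some* oracle-efficient algorithm? We answer it for stability and draw consequences for regret.

- We introduce the *crowding number* $\kappa(\Gamma)$. For matrices of polynomial width and bit length, all bounded losses can be learned stably with polynomially many samples and queries **if and only if** $\kappa(\Gamma)$ is polynomial. Both directions hold matrix by matrix.
- We reduce the cost of approximability from $\gamma$ to $\ln^2\gamma$, at the price of a larger polynomial in $N$. If each decision is the unique optimum of some synthetic weighting, our algorithm runs in polynomial time with no margin assumption. For example, every finite class of low-degree polynomials with short coefficients can be learned privately from its least-squares oracle.
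- We prove that every PTM supporting efficient online learning, by any algorithm, also supports stable learning. The converse fails: regret $\gamma^{\Omega(1)}$ can be unavoidable when $L_T^*=0$, even with a number of queries superpolynomial in $\gamma$.

## 2 Related Work

### 2.1 Oracle-efficient online learning

Following Kalai and Vempala (2005), synthetic perturbations were developed by Daskalakis and Syrgkanis (2016), Syrgkanis et al. (2016) and Dudík et al. (2020). The closest works to ours are Wang et al. (2022) and Block and Shetty (2025). The latter derive small-loss and privacy guarantees from separation in an $L^2$ norm, with polynomial dependence on the inverse separation.

Hazan and Koren (2016) prove their lower bound by hiding good decisions from the oracle. Wu (2026) proves lower bounds for transductive classification by recursively hiding classes behind comparison sets. Our lower bounds share this principle, and they use the standard comparison with a reference execution. The earlier results construct particular hard problems, whereas Theorem 3 applies to any prescribed matrix.

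### 2.2 Oracle-efficient private learning

Abernethy et al. (2019) use differential privacy (Dwork et al., 2006) to prove small-loss bounds. Neel, Roth and Wu (2019) give private learners for classes with small separator sets. They also identify a barrier: private learners of perturbed-leader form yield online learners. Neel et al. (2020) lift a discrete domain to a sphere and obtain approximate privacy, with error polynomial in the inverse spacing. Our perturbation depends on the data, and Theorem 4 shows that it passes the barrier. Bun (2020) separates private PAC learning from online learning under cryptographic assumptions. Our separation is unconditional and concerns oracle complexity.

Our main tools are the exponential mechanism (McSherry and Talwar, 2007) and the log-Laplace transform behind the entropic barrier (Bubeck and Eldan, 2015). Iterative localization is familiar from private convex optimization (Feldman et al., 2020).

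## 3 Stable Learning with a Learned Perturbation

In this section $\Gamma$ is known and we count only *queries*, meaning oracle calls and evaluations of $f$. Section 4 treats running time.

**Preliminaries.** Write $v_k$ for the $k$-th row of $\Gamma$. We assume throughout that $\Gamma$ is *implementable*: each column equals, up to an additive constant, the loss on a known nonnegatively weighted dataset of size at most $M$. The oracle can then add $\langle s,v_k\rangle$ to its objective for any $s\ge0$. Its reply depends only on the call.

Our algorithms need only nonnegative weights. An oracle accepting signed weights, as in Wang et al. (2022), is covered by using the matrix $\Gamma^\pm=[\Gamma,\,1-\Gamma]$.

For a sample $S=(y_1,\dots,y_n)$, let $L(k)=\sum_i f(k,y_i)$ and $L^*=\min_kL(k)$. The *excess loss* of $k$ is $L(k)-L^*$. An algorithm $\mathcal A$ is *$(\epsilon,\zeta)$-private* if

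$$\mathbb P[\mathcal A(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in O]+\zeta$$

for all events $O$ and all $S,S'$ that differ by adding, removing or replacing one outcome. It is *$\epsilon$-stable* if $\zeta=0$.

We take $\epsilon,\beta\in(0,1]$, and upper bounds on excess loss hold with probability $1-\beta$. The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\beta$. We say that $\Gamma$ has *precision* $B\in\mathbb N$ if its entries are multiples of $1/B$.

We first recall the known conditions.

**Definition 1.** Let $\delta\in(0,1]$ and $\gamma\ge1$. The matrix $\Gamma$ is

- *$\delta$-admissible* if its rows are distinct and unequal entries of a column differ by at least $\delta$;
- *$\gamma$-approximable* if for all $k,y$ there is $s\in\mathbb R^N$ with $\|s\|_1\le\gamma$ and $\langle s,v_k-v_j\rangle\ge f(k,y)-f(j,y)$ for all $j$;
- *strongly $\gamma$-approximable* if for all $k$ there is $s\ge0$ with $\|s\|_1\le\gamma$ and $\langle s,v_j-v_k\rangle\ge1$ for all $j\ne k$.

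The third condition, applied to $\Gamma^\pm$, is the one that Wang et al. verify in their auction applications.

Our condition compares decisions by their regrets on synthetic data. For $s\ge0$, let

$$R_s(k)=\langle s,v_k\rangle-\min_j\langle s,v_j\rangle .$$

**Definition 2 (crowding number).** For $\rho\ge0$, let $\operatorname{dist}_\rho(j,k)$ be the least $t\in[0,\infty]$ such that, for every $s\ge0$, the numbers $R_s(j)+\rho\|s\|_1$ and $R_s(k)+\rho\|s\|_1$ are within a factor $e^t$ of each other. The *crowding number* $\kappa=\kappa(\Gamma)$ is the largest $m$ for which some $m$ decisions have pairwise $\operatorname{dist}_0$ at most $1/m$.

Geometrically, $\operatorname{dist}_0$ is Thompson's (1963) variant of the Hilbert metric on the polyhedron

$$P=\operatorname{conv}\{v_1,\dots,v_K\}+\mathbb R_+^N .$$

Ratios matter because weights can be rescaled. A tiny gap between two decisions can be amplified, provided that the amplification does not make a third decision much better than both.

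**Simple Example.** Let the decisions be $x\in\{0,1/q,\dots,1\}$, with synthetic labels $0$ and $1$. Absolute loss gives the rows $(x,1-x)$. Every regret function is a multiple of $x$ or of $1-x$, so $\kappa=\Theta(\sqrt q)$.

Square loss gives the rows $(x^2,(1-x)^2)$. For a decision $c$, the weights $(1-c,c)$ produce the regret $(x-c)^2$. All distances are therefore infinite, and $\kappa=1$. Both matrices have Euclidean spacing $\Theta(1/q)$, but our results show that their costs differ exponentially.

**Comparison with admissibility and approximability.** If $\Gamma$ is $\delta$-admissible, taking $s$ to be a coordinate vector gives $\operatorname{dist}_0\ge\delta$ and $\operatorname{dist}_1\ge\delta/2$ for distinct decisions. Hence $\kappa\le1/\delta$. If $\Gamma$ is strongly approximable, then $\kappa=1$ whatever the value of $\gamma$.

We now describe the algorithm. Fix $\rho\in(0,1]$ and let $C=P-\rho\mathbf 1$. For $\theta\in(0,\infty)^N$, define

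$$F(\theta)=\min_k\{\eta L(k)+\langle\theta,v_k\rangle\},\qquad A(\theta)=\ln\int_Ce^{-\langle\theta,v\rangle}dv .$$

A minimizer in $F(\theta)$ is a *leader at $\theta$*. Computing $F$ takes one oracle call and $n$ evaluations. The function $A$ does not depend on the data.

Let $\nu_\theta$ be the distribution on $C$ with density $e^{-\langle\theta,v\rangle-A(\theta)}$. Denote its mean by $\mu$ and its covariance by $\Sigma$, and write $\|u\|_\Sigma^2=u^\top\Sigma u$. Given an accuracy $\tau$, a *frame* at $\theta$ consists of a vector $\hat\mu$ and an $N\times N$ matrix $U$ with

$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\tau,\qquad \tfrac14I\preceq U^\top\Sigma U\preceq I .$$

The algorithm performs noisy coordinate descent on $F+A$ in these frames. This function can decrease by at most $N\ln(e/\rho)$ in total. When no step decreases it appreciably, the leader's row must be close to $\mu$, a point determined by $\theta$ alone.

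> **Algorithm 1: Learning the perturbation**
>
> **Input:** a sample $S$ and $\epsilon,\beta,\delta,\rho\in(0,1]$.
>
> Set $\tau=\frac{\delta}{33\sqrt N}$, $\Lambda=N\ln\frac e\rho$, $J=\lfloor\Lambda/\tau^2\rfloor+1$, $\ell=\ln\frac{6NJ}{\beta}$, $\eta=\frac{\epsilon\tau^2}{2J\ell}$ and $\theta=\mathbf 1$.
>
> Repeat at most $J$ times:
>
> 1. Without using $S$, compute $(\hat\mu,U)$ that is a frame at $\theta$ with probability at least $1-\beta/(2J)$. The *moves* are the columns of $\pm\tau U$. If some move $u$ has $|u_i|>\theta_i/2$ for some $i$, leave the loop.
> 2. Give each move $u$ the cost $F(\theta+u)-\langle\hat\mu,u\rangle$. Give the option *stop* the cost $F(\theta)-4\tau^2$.
> 3. Draw an option with probability proportional to $\exp(-\epsilon\cdot\text{cost}/(2J\eta))$.
> 4. For a move $u$, set $\theta\leftarrow\theta+u$. For *stop*, return $\theta$ and the set $E=\{j:\|U^\top(v_j-\hat\mu)\|_\infty\le5\tau\}$, represented by $(\hat\mu,U)$.
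>
> If nothing has been returned, return $\theta$ and $E=\emptyset$.

The following lemma needs no geometric assumption on $\Gamma$.

**Lemma 1.** *Algorithm 1 is $\epsilon$-stable and makes at most $(2N+1)J$ oracle calls in step 2. With probability at least $1-\beta$, the following hold.*

1. *Every leader at the returned $\theta$ belongs to $E$ and has excess loss at most*
$$\Delta=\frac{2J^2\ell}{\epsilon}=\tilde O\!\left(\frac{N^4\ln^2(e/\rho)}{\epsilon\delta^4}\right).$$
2. *All $j,k\in E$ satisfy $\operatorname{dist}_\rho(j,k)<\delta$.*
3. *If $\hat k$ minimizes $\langle\theta,v_j\rangle$ over $j$, then $R_s(\hat k)\le3N\,(R_s(k)+\rho\|s\|_1)$ for all $k\in E$ and $s\ge0$.*

Since $\rho$ enters only logarithmically, it can be taken small enough that it no longer matters.

**Lemma 2.** *Let $\Gamma$ have precision $B$, and let $\rho=(NB)^{-N}$.*

1. *If $\operatorname{dist}_\rho(j,k)\le1/2$, then $\operatorname{dist}_0(j,k)\le2\operatorname{dist}_\rho(j,k)$.*
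2. *If every decision uniquely minimizes $\langle s,v_k\rangle$ for some $s\ge0$, then $\Gamma$ is strongly $N(NB)^N$-approximable.*

**Theorem 1.** *For every $\Gamma$ of precision $B$, there is an $\epsilon$-stable algorithm that, for every loss implementing $\Gamma$, has excess loss*

$$\tilde O\!\left(\kappa^4N^6\ln^2(2B)/\epsilon\right).$$

*It makes $O(\kappa^2N^4\ln(2NB))$ oracle calls, and at most $O(n)$ times that many evaluations.*

The proofs are in Appendix A.

## 4 Time-efficiency and Applications

The last step of Theorem 1 lists the members of $E$. This needs no queries, but it may be slow. We now avoid it under the usual conditions on $\Gamma$.

We assume that a row can be computed efficiently from its index. The matrix itself need not be given explicitly. Time counts arithmetic operations and the sizes of oracle calls. The proofs are in Appendix B.

### 4.1 Approximable and admissible matrices

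**Theorem 2.** *There are $\epsilon$-stable algorithms with the following guarantees.*

*(a) If $\Gamma$ is strongly $\gamma$-approximable, the excess loss is $\tilde O(N^4\ln^2(2\gamma)/\epsilon)$.*

*(b) If $\operatorname{dist}_\rho(j,k)\ge\delta$ for all $j\ne k$, where $\rho,\delta\in(0,1]$, the excess loss is $\tilde O(N^4\ln^2(e/\rho)\ln(2K)/(\epsilon\delta^4))$.*

*If $\Gamma$ has precision $B$, the running time is polynomial in $n,N,M,\ln B,\ln K$ and $\ln\frac1{\epsilon\beta}$, together with $\ln\gamma$ in (a), or $\ln(1/\rho)$ and $1/\delta$ in (b).*

Part (b) includes every admissible matrix. By Lemma 2, part (a) gives polynomial time and polynomial excess loss whenever each decision is the unique optimum of some synthetic weighting.

The original, loss-dependent form of approximability is also covered, in terms of queries.

**Proposition 1.** *Suppose that $\Gamma$ is $\gamma$-approximable and the oracle accepts signed weights. For every $\delta\in(0,1]$, an $\epsilon$-stable algorithm with $O(N^3\ln(2\gamma)/\delta^2)$ oracle calls has excess loss $4\delta n+\tilde O(N^4\ln^2(2\gamma)/(\epsilon\delta^4))$.*

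**Comparison to GFTPL (Wang et al., 2022).** Their stability lemma gives the ratio $e^\epsilon$ at noise scale $\gamma/\epsilon$. The resulting expected excess loss is $O(\gamma\max\{\ln K,\sqrt{N\ln K}\}/\epsilon)$. That bound is better for small $\gamma$ and needs only one oracle call. Theorem 2(a) remains polynomial when $\gamma$ is exponentially large.

### 4.2 Least-squares regression

Let the decisions be $K$ functions $g$ with values in $[0,1]$, and let $f(g,(z,y))=(g(z)-y)^2$ for $y\in[0,1]$. The oracle is weighted least squares over the class, with nonnegative weights.

**Corollary 1.** *Suppose that the values at known points $z_1,\dots,z_m$ are multiples of $1/B$, and that no two functions agree at all of these points. Then $\epsilon$-stable learning is possible in polynomial time with excess loss $\tilde O(m^4\ln^2(2B)/\epsilon)$.*

*In particular, consider any class of $K$ polynomials $[0,1]^p\to[0,1]$ of degree at most $D\ge1$, with coefficients that are multiples of $1/B_0$. It has such a learner with excess loss $\tilde O(\ln^4(2K)\,(D+\ln B_0)^2/\epsilon)$.*

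No public data are needed. The class may be non-convex, and its linear span may have exponential dimension. Two polynomials can be exponentially close at typical points, so the logarithmic dependence on the margin is essential here.

## 5 Lower Bounds: Stability versus Regret

A *problem over $\Gamma$* has the outcome set $\{e_1,\dots,e_N\}\sqcup[0,1]$, with $f(k,e_i)=v_{k,i}$. The losses on the outcomes in $[0,1]$ are arbitrary. The learner knows $\Gamma$ and has unlimited computation, but it accesses $f$ only through queries.

Oracle calls have any finite size, and ties go to the smallest index. We also allow signed weights on the outcomes in $[0,1]$. Taking the matrix to be $\Gamma^\pm$ therefore covers fully signed oracles.

**Theorem 3.** *Let $n,Q\ge1$ be integers, and let $\Gamma$ be any matrix with $\kappa(\Gamma)\ge34Qn^2$.*

*(a) Every $Q$-query algorithm that is $(1,\frac1{4n})$-private on all problems over $\Gamma$ has expected excess loss at least $n/8$ on some problem and some sample of size $n$.*

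*(b) Every online learner making at most $Q$ queries in total has expected regret at least $n/8$ on some problem over $\Gamma$ and some fixed sequence of length $n$.*

Theorems 1 and 3 together give the characterization.

**Corollary 2.** *Let $(\Gamma_i)$ be a family of matrices with $N$ and $\ln B$ polynomial in $i$. The following are equivalent, where algorithms must work for all problems over $\Gamma_i$.*

1. *$\kappa(\Gamma_i)$ is polynomially bounded.*
2. *For all $\epsilon,\alpha\in(0,1]$, an $\epsilon$-stable algorithm has expected excess loss at most $\alpha n$, with $n$ and the number of queries polynomial in $i$, $1/\epsilon$ and $1/\alpha$.*
3. *A $(1,\frac1{4n})$-private algorithm has expected excess loss below $n/8$, with polynomial $n$ and polynomially many queries.*

*Moreover, all three hold if some online learner has expected regret below $T/8$ at a polynomial horizon $T$, using polynomially many queries.*

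*Proof.* For $1\Rightarrow2$, apply Theorem 1 with $\beta=\alpha/2$, and take $n$ large enough that its bound is at most $\alpha n/2$. The implication $2\Rightarrow3$ is immediate. Theorem 3 gives the rest. ∎

One might hope that our stable learner also has small regret. However, the be-the-leader step in the analysis of GFTPL uses noise drawn independently of the data. The next theorem shows that no other analysis or algorithm can close this gap.

**Theorem 4.** *For all integers $d,h\ge1$, there is a strongly $\gamma$-approximable matrix with*

$$N=2d+1,\qquad K\le101^{dh},\qquad\gamma=2\sqrt d\cdot2^{18h},$$

*that has the following property. Let $1\le Q\le2^d/(6h)$ and $T=2^h-1$. Every $Q$-query online learner, even with signed weights, has expected regret at least $T/2$ on some problem and fixed sequence with $L_T^*=0$.*

Take $d=h^2$. The algorithm of Theorem 2(a) has excess loss $\operatorname{poly}(h)/\epsilon$ and, when $\Gamma$ is known, makes $\operatorname{poly}(h)$ oracle calls. Online learners suffer regret $2^{\Omega(h)}=\gamma^{\Omega(1)}$ even with $2^{\Omega(h^2)}$ queries. The polynomial dependence on $\gamma$ in Wang et al. (2022) is therefore removable for stability and necessary for regret. Theorems 3 and 4 are proved in Appendix C.

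## 6 Conclusion

The crowding number determines, up to polynomials, which PTMs permit stable oracle-efficient learning of all bounded losses. It also gives a necessary condition for online learning.

Three questions remain open. We do not have an exact condition for regret, and Theorem 4 shows that it must be strictly stronger. Our exponents are not optimized. Finally, for general $\kappa$ our upper bound controls queries, and we prove polynomial running time only in the cases of Theorem 2.

## A Omitted Proofs from Section 3

### A.1 Properties of the log-Laplace transform

Affine images of log-concave distributions are log-concave. We use two known facts about a real log-concave random variable $X$.

- **(F1)** $|\mathbb E(X-\mathbb EX)^3|\le2\operatorname{Var}(X)^{3/2}$ (Bubeck and Eldan, 2015).
- **(F2)** If $X\ge0$, then $\operatorname{Var}(X)\le(\mathbb EX)^2$ (Karlin et al., 1961).

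**Lemma 3.** *Fix $\theta>0$, and let $\pi$ be an affine function that is nonnegative on $C$.*

*(a) $A(\mathbf 1)\le N$, and $A(\theta)\ge N(1+\ln\rho)-\langle\theta,v_k\rangle$ for every $k$.*

*(b) If $r=\|u\|_\Sigma\le1/4$, then $|u_i|\le r\theta_i$ for all $i$, and $A(\theta+u)\le A(\theta)-\langle\mu,u\rangle+r^2$.*

*(c) $|\pi(v)-\pi(\mu)|\le\|v-\mu\|_{\Sigma^{-1}}\,\pi(\mu)$ for every $v$.*

*(d) If $v^*$ minimizes $\langle\theta,\cdot\rangle$ on $C$, then $\pi(v^*)\le(N+1)\pi(\mu)$.*

*Proof.* Let $V\sim\nu_\theta$.

(a) Since $C\subseteq[-\rho,\infty)^N$, we have $A(\mathbf 1)\le\rho N$. Since $C\supseteq v_k-\rho\mathbf 1+\mathbb R^N_+$,

$$A(\theta)\ge-\langle\theta,v_k\rangle+\sum_i(\rho\theta_i-\ln\theta_i).$$

Each summand is at least $1+\ln\rho$.

(b) Given the other coordinates, $V_i$ is a shifted exponential variable with rate $\theta_i$. Hence $r^2=\operatorname{Var}\langle u,V\rangle\ge u_i^2/\theta_i^2$. In particular, $\varphi(t)=A(\theta+tu)$ is defined on $[0,1]$.

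Assume $u\ne0$. We have $\varphi'(0)=-\langle\mu,u\rangle$ and $\varphi''(0)=r^2$. The derivatives $\varphi''$ and $\varphi'''$ are the variance and third central moment of $-\langle u,\cdot\rangle$ under $\nu_{\theta+tu}$. By (F1), $(\varphi'')^{-1/2}$ is 1-Lipschitz. Thus $\varphi''\le r^2/(1-r)^2\le2r^2$ on $[0,1]$, and Taylor's theorem gives the claim.

(c) By (F2), $\|\nabla\pi\|_\Sigma^2=\operatorname{Var}\pi(V)\le\pi(\mu)^2$. Apply Cauchy–Schwarz.

(d) For $t\in(0,1)$, the map $v\mapsto(1-t)v+tv^*$ sends $C$ into itself and does not decrease the density. Its image therefore has probability at least $(1-t)^N$. On this image, $\pi\ge t\pi(v^*)$. Hence

$$\pi(\mu)=\mathbb E\pi(V)\ge\pi(v^*)\int_0^1(1-t)^Ndt=\frac{\pi(v^*)}{N+1}.\qquad∎$$

### A.2 Proof of Lemma 1

**Stability.** Condition on the history of the algorithm. Step 1 has the same law for neighboring samples. Each cost in step 2 changes by at most $\eta$, so each probability in step 3 changes by a factor of at most $e^{\epsilon/J}$. Multiplying over the iterations gives $\epsilon$-stability. This does not require the frames to be valid.

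**The good event.** In one iteration, the chosen cost exceeds the minimum by more than $\tau^2$ with probability at most $3Ne^{-\ell}=\beta/(2J)$. So with probability at least $1-\beta$, all frames are valid and all chosen costs are within $\tau^2$ of the minimum. Assume this from now on. Every move has $\|u\|_\Sigma\le\tau$, so by Lemma 3(b) the test in step 1 never ends the loop.

**Progress.** Let $G=F+A$. If the move $u$ is chosen, comparison with *stop* gives

$$F(\theta+u)-\langle\hat\mu,u\rangle\le F(\theta)-3\tau^2 .$$

Lemma 3(b) and $|\langle\hat\mu-\mu,u\rangle|\le\tau^2$ give

$$A(\theta+u)+\langle\hat\mu,u\rangle\le A(\theta)+2\tau^2 .$$

Each move therefore decreases $G$ by at least $\tau^2$.

By Lemma 3(a), $G(\mathbf 1)\le\eta L^*+2N$. For a leader $k$ at any $\theta$, the same lemma gives $G(\theta)\ge\eta L(k)+N(1+\ln\rho)$. Hence

$$G(\theta)-G(\mathbf 1)\ge\eta\,(L(k)-L^*)-\Lambda. \tag{1}$$

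Since $J\tau^2>\Lambda$, the algorithm must choose *stop* within $J$ iterations. At that point $G(\theta)\le G(\mathbf 1)$, so (1) gives $L(k)-L^*\le\Lambda/\eta\le\Delta$.

**Stopping.** When *stop* is chosen, every move $u$ and every leader $k$ satisfy

$$F(\theta)-5\tau^2\le F(\theta+u)-\langle\hat\mu,u\rangle\le F(\theta)+\langle v_k-\hat\mu,u\rangle .$$

Moves come in opposite pairs, so $k\in E$. This proves claim 1.

The frame condition implies $\Sigma^{-1}\preceq4UU^\top$. Every $j\in E$ therefore has

$$\|v_j-\mu\|_{\Sigma^{-1}}\le10\sqrt N\tau+\tau\le\delta/3 .$$

For $s\ge0$, define $\pi_s(v)=\langle s,v+\rho\mathbf 1\rangle-\min_i\langle s,v_i\rangle$. This function is nonnegative on $C$, and $\pi_s(v_j)=R_s(j)+\rho\|s\|_1$. By Lemma 3(c),

$$(1-\delta/3)\,\pi_s(\mu)\le\pi_s(v_j)\le(1+\delta/3)\,\pi_s(\mu)\qquad(j\in E). \tag{2}$$

Since $\frac{1+\delta/3}{1-\delta/3}\le1+\delta<e^\delta$, claim 2 follows.

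Finally, $v^*=v_{\hat k}-\rho\mathbf 1$ minimizes $\langle\theta,\cdot\rangle$ on $C$, and $\pi_s(v^*)=R_s(\hat k)$. Lemma 3(d) and (2) give $R_s(\hat k)\le\frac32(N+1)\pi_s(v_k)$ for $k\in E$. This proves claim 3. ∎

### A.3 Proof of Lemma 2

The polyhedron $P$ is full-dimensional. The direction space of each facet is spanned by $N-1$ vectors, each either a coordinate vector or of the form $B(v_j-v_k)$. By Cramer's rule, the facet has an integer inner normal $a\ge0$ with $\|a\|_1\le N!\,B^{N-1}$. Call $s=Ba$ a *facet weight*. Its regrets $R_s(k)$ are nonnegative integers, and $\rho\|s\|_1\le1$.

For claim 1, put $t=\operatorname{dist}_\rho(j,k)\le1/2$. Every facet weight satisfies

$$R_s(j)\le e^tR_s(k)+e^t-1 .$$

If $R_s(k)=0$, the right side is below 1, so $R_s(j)=0$. Otherwise $R_s(k)\ge1$, and $R_s(j)\le(2e^t-1)R_s(k)\le e^{2t}R_s(k)$.

By linear programming duality, every regret function is a nonnegative combination of those of the facet weights. So $R_s(j)\le e^{2t}R_s(k)$ for all $s\ge0$, and symmetrically.

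For claim 2, the rows are distinct vertices of $P$. Given $k$, add the weights of $N$ facets through $v_k$ with independent normals. Every other row lies off at least one of these facets, so it has regret at least 1 under the sum. The sum has $\ell_1$-norm at most $N(NB)^N$. ∎

### A.4 Proof of Theorem 1

Run Algorithm 1 with $\rho=(NB)^{-N}$ and $\delta=1/(2\kappa+2)$. Frames cost no queries, since $\Gamma$ is known. We have $J=O(\kappa^2N^3\ln(2NB))$.

On the good event, Lemmas 1 and 2 show that the members of $E$ have pairwise $\operatorname{dist}_0$ at most $1/(\kappa+1)$. Hence $1\le|E|\le\kappa$.

If $1\le|E|\le\kappa$, evaluate $L$ on $E$ and output $j\in E$ with probability proportional to $e^{-\epsilon L(j)/2}$. Otherwise output decision 1. This step is $\epsilon$-stable given $E$. Except with probability $\beta$, it adds at most $2\ln(\kappa/\beta)/\epsilon$ to the excess loss. Halving $\epsilon$ and $\beta$ completes the proof. ∎

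## B Omitted Proofs from Section 4

### B.1 Computing frames

We use two known results.

- Linear optimization over a rational polyhedron whose generators have bounded encoding length gives a membership test in oracle-polynomial time (Grötschel et al., 1988, Theorem 6.4.9).
- Let a convex body be given by a membership test, contain a known unit ball, and have diameter at most $b'$. The density proportional to $e^{-\langle\theta,v\rangle}$ on it can be sampled within total variation $\xi$ in time polynomial in $N$, $\ln b'$, $\ln(2+\|\theta\|)$ and $1/\xi$ (Kalai and Vempala, 2006; Lovász and Vempala, 2006). As usual, the sampler works with polynomially many bits.

**Sampling.** The oracle minimizes nonnegative linear functions over $P$ using only synthetic data. All other linear functions are unbounded below on $P$. We therefore have a membership test for $C$.

The test in step 1 ensures that $2^{-J}\le\theta_i\le2^J$. The two inclusions used in Lemma 3(a) give

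$$\nu_\theta(V_i>b)\le e^{\|\theta\|_1-\theta_ib}.$$

Take $b=2^J(N2^J+\ln(N/\xi))$. Truncating $C$ to $[-1,b]^N$ removes mass at most $\xi$, and the truncated body contains $[1,3]^N$. So $\nu_\theta$ can be sampled to any inverse-polynomial accuracy in polynomial time.

**Estimation.** Standardized log-concave variables have bounded fourth moments. By Chebyshev's inequality, $\operatorname{poly}(N/\tau)$ samples give, with probability at least $0.9$, estimates satisfying

$$\|\hat\mu-\mu\|_{\Sigma^{-1}}\le\tau/10,\qquad0.99\,\Sigma\preceq\hat\Sigma\preceq1.01\,\Sigma .$$

Repeat this $O(\ln(2J/\beta))$ times. With probability at least $1-\beta/(2J)$, more than half of the estimates meet these bounds.

Select an estimate $(\hat\mu,\hat\Sigma)$ such that more than half of the estimates $(\mu',\Sigma')$ satisfy $0.9\Sigma'\preceq\hat\Sigma\preceq1.1\Sigma'$ and $\|\hat\mu-\mu'\|_{\Sigma'^{-1}}\le\tau/2$. Every accurate estimate qualifies, and every qualifying estimate is close to an accurate one. It follows that $(\hat\mu,\,0.9\,\hat\Sigma^{-1/2})$ is a frame.

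Thus Algorithm 1 runs in time polynomial in $n,N,M,\ln B,\ln K,J$ and $\ln(1/\beta)$.

### B.2 Proof of Theorem 2

(a) Run Algorithm 1 with $\delta=1$ and $\rho=1/(4N\gamma)$. Output the oracle's minimizer $\hat k$ of $\langle\theta,v_j\rangle$. This depends only on $\theta$, so it is $\epsilon$-stable for every $\Gamma$.

On the good event, let $k$ be a leader, and let $s$ witness strong approximability at $k$. Then $R_s(k)=0$, and Lemma 1 gives $R_s(\hat k)\le3N\rho\gamma<1$. Hence $\hat k=k$.

(b) Run Algorithm 1 with failure probability $\beta'=\epsilon\beta/(4K)$. With probability $1-\beta/2$, output a leader at the returned $\theta$. Otherwise output a uniform element of $[K]$. Lemma 1 gives the bound on excess loss.

Let $p_S$ be the law of this output. Define $q_S$ in the same way, but replace the leader by the unique member of $E$, or by decision 1 if $|E|\ne1$. Then $q_S$ is $\epsilon$-stable, and $q_S(k)\ge\beta/(2K)$ for all $k$.

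On the good event, $E$ consists of the leader alone. Thus

$$|p_S(k)-q_S(k)|\le\beta'\le\tfrac\epsilon2\,q_S(k).$$

For neighboring samples, it follows that

$$\frac{p_S(k)}{p_{S'}(k)}\le e^\epsilon\,\frac{1+\epsilon/2}{1-\epsilon/2}\le e^{3\epsilon}.$$

Replace $\epsilon$ by $\epsilon/3$. In both parts, Appendix B.1 gives the running time. ∎

### B.3 Proof of Proposition 1

Run Algorithm 1 on $\Gamma^\pm$ with $\rho=1/\gamma$. Output the first member of $E$, or decision 1 if $E$ is empty. A signed weight on $\Gamma$ corresponds to a nonnegative weight on $\Gamma^\pm$ with the same regrets and the same $\ell_1$-norm.

On the good event, fix $j,k\in E$ and an outcome $y$. Let $s$ witness approximability at $(k,y)$. For every $i$, we have $\langle s,v_i-v_k\rangle\le f(i,y)-f(k,y)\le1$, so $R_{-s}(k)\le1$. Therefore

$$f(k,y)-f(j,y)\le R_{-s}(j)-R_{-s}(k)\le(e^\delta-1)(1+\rho\gamma)\le4\delta .$$

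Since $E$ contains a decision of excess loss at most $\Delta$, all of its members have excess loss at most $\Delta+4\delta n$. ∎

### B.4 Proof of Corollary 1

Use the $2m$ columns $g(z_i)^2$ and $(1-g(z_i))^2$, which are the losses on $(z_i,0)$ and $(z_i,1)$. Given a function with values $c_i$, assign these columns the weights $B^2(1-c_i)$ and $B^2c_i$. The regret of $g$ is then $B^2\sum_i(g(z_i)-c_i)^2$, which is at least 1 for every other function. Theorem 2(a) applies with $\gamma=mB^2$.

For polynomials, draw $m=\lceil\log_2(2K^2/\beta)\rceil$ points uniformly from $\{0,\frac1{2D},\dots,1\}^p$, independently of the data. By the Schwartz–Zippel lemma, two distinct polynomials agree at one such point with probability below $1/2$. So all pairs are distinguished with probability at least $1-\beta/2$.

The values are multiples of $1/B$ for $B=B_0(2D)^D$. Apply the first part with failure probability $\beta/2$. Stability holds whether or not the points distinguish all pairs. ∎

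## C Omitted Proofs from Section 5

In both proofs, the outcomes $y_1,y_2,\dots$ are independent uniform points of $[0,1]$. Almost surely, a run that is independent of $y_i$ never mentions it. We bound expectations over a random problem, and averaging then gives a fixed problem.

A run *touches* a decision if it receives it from the oracle, evaluates it, or returns it as the output under consideration.

### C.1 Proof of Theorem 3

**The problem.** Let $W$ be a set of $\kappa$ decisions at pairwise $\operatorname{dist}_0$ at most $1/\kappa$. A *label* is a triple $z=(t,p,\sigma)\in[n]\times[n]\times\{\pm1\}$. Define

$$g_z(i)=\tfrac14+\tfrac12\mathbb I[i>t]+\sigma a_t\,\mathbb I[i=p],\qquad a_t=\frac{n+1-t}{4n}.$$

Let $\phi$ be a uniformly random injection from the $2n^2$ labels into $W$. Set $f(\phi(z),y_i)=g_z(i)$. All other losses on $[0,1]$ equal $3/4$. The decision $\phi(n,1,-1)$ has total loss at most $n/4$ on $y_1,\dots,y_n$.

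**Lemma 4.** *Let $I\subseteq[n]$, and let $H$ be a set of labels. Suppose that for every $z\in H$ and every nonzero $w\in\mathbb R^I$, some label $z'$ satisfies*

$$\sum_{i\in I}w_i\,(g_z(i)-g_{z'}(i))\ge\frac{\|w\|_\infty}{4n}. \tag{3}$$

*Then a $Q$-query algorithm given only $(y_i)_{i\in I}$ outputs a member of $\phi(H)$ with probability at most $|H|/(16n^2)$.*

*Proof.* Define a reference problem by keeping the losses $f(\phi(z),y_i)$ for $z\notin H$ and $i\in I$, and setting all other losses on $[0,1]$ to $3/4$.

The reference run is determined by the algorithm's coins, $(y_i)_{i\in I}$, and $\phi$ outside $H$. Given these, each $\phi(z)$ with $z\in H$ is uniform on at least $\kappa-2n^2$ decisions. The run therefore touches $\phi(H)$ with probability at most

$$\frac{(Q+1)|H|}{\kappa-2n^2}\le\frac{|H|}{16n^2}.$$

Suppose it does not, and that it mentions no $y_i$ with $i\notin I$. We show by induction on the queries that the true run is identical.

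Evaluations agree. Up to a constant, an oracle call has the true objective

$$R_s(k)+\sum_{i\in I}w_if(k,y_i),\qquad s\ge0 .$$

This agrees with the reference objective outside $\phi(H)$, and everywhere if $w=0$. It remains to show that, for $w\ne0$, no $k=\phi(z)$ with $z\in H$ is a true minimizer.

If it were, comparison with a decision of zero regret would give $R_s(k)\le\|w\|_1\le n\|w\|_\infty$. Let $k'=\phi(z')$. Both decisions lie in $W$, so

$$R_s(k')-R_s(k)\le(e^{1/\kappa}-1)\,n\|w\|_\infty\le\frac{2n\|w\|_\infty}{\kappa}<\frac{\|w\|_\infty}{4n}.$$

By (3), $k'$ has a strictly smaller objective, a contradiction. Both replies are therefore the first minimizer outside $\phi(H)$. ∎

In the two applications below, $p^*$ maximizes $|w_i|$, and $\sigma^*=-\operatorname{sign}(w_{p^*})$.

**Part (a).** Fix $p\in[n]$. Let $I=[n]\setminus\{p\}$, and let $H_p$ contain the $2n$ labels with middle entry $p$. For $z=(t,p,\sigma)$, the label $z'=(t,p^*,\sigma^*)$ makes the left side of (3) equal to $a_t\|w\|_\infty$. So (3) holds.

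Let $S=(y_1,\dots,y_n)$, and obtain $S^p$ by replacing $y_p$ with the outcome $0$. Lemma 4 gives $\mathbb P[\mathcal A(S^p)\in\phi(H_p)]\le1/(8n)$. Applying privacy to each realization and averaging,

$$\mathbb P[\mathcal A(S)\in\phi(H_p)]\le\frac e{8n}+\frac1{4n}.$$

Summing over $p$, the output on $S$ has no label with probability at least $3/4-e/8>1/4$. Such an output has excess loss at least $n/2$.

**Part (b).** In round $t$, take $I=[t-1]$, and let $H$ contain the labels with first entry at least $t$. The hypothesis of Lemma 4 is vacuous for $t=1$. For $t>1$, the label $z'=(t-1,p^*,\sigma^*)$ makes the left side of (3) at least $(a_{t-1}-a_t)\|w\|_\infty=\|w\|_\infty/(4n)$.

The learner thus plays outside $\phi(H)$ with probability at least $7/8$, and it then loses at least $1/2$. Its expected regret is at least $7n/16-n/4\ge n/8$. ∎

### C.2 Proof of Theorem 4

**The matrix.** Let $a=1/50$ and $\lambda=a/8=1/400$. Let $Z$ be a maximal $a$-separated subset of the Euclidean unit ball of $\mathbb R^d$, and let $Z_0$ be its points of norm at most $1/2$. By packing, $|Z|\le101^d$. The balls of radius $a$ around $Z_0$ cover the ball of radius $1/2-a$, so $|Z_0|\ge24^d$.

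Consider the tree whose depth-$j$ nodes are $u=(z_1,\dots,z_j)\in Z^j$, for $0\le j\le h$. Give $u$ the center $c_u=\sum_{i\le j}\lambda^{i-1}z_i$. The decisions are the leaves, identified with their centers. Summing geometric series gives two facts.

- Leaves below a depth-$j$ node are within $2\lambda^j$ of its center.
- Distinct depth-$j$ centers are at least $a\lambda^{j-1}/2$ apart.

Index the leaves in increasing order of a linear function $g$ that is injective on them. Give the leaf $x$ the row

$$v_x=\tfrac14\big(2\cdot\mathbf 1+x,\ \ 2\cdot\mathbf 1-x,\ \ \|x\|^2\big)\in[0,1]^{2d+1}.$$

For a fixed leaf $x$, the function $x'\mapsto\|x'-x\|^2$ is, up to a constant, a nonnegative combination of the columns. Its total weight is $4+8\|x\|_1\le20\sqrt d$. Distinct leaves are at least $4\lambda^h$ apart. The matrix is therefore strongly approximable with parameter $20\sqrt d/(16\lambda^{2h})\le\gamma$.

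**The problem.** Each internal node $u$ draws an independent uniform *secret* $\sigma(u)\in Z_0$. The *rank* of a leaf $x=(z_1,\dots,z_h)$ is

$$r(x)=\sum_{j=1}^h2^{h-j}\,\mathbb I[z_j=\sigma(z_1,\dots,z_{j-1})].$$

Set $f(x,y_t)=\mathbb I[r(x)<t]$ for $t\le T$. All other outcomes in $[0,1]$ have zero loss. The leaf that follows every secret has rank $T$, so $L_T^*=0$. We fix $t$ and show that the learner's expected loss in round $t$ is at least $1/2$.

**Hidden leaves.** Let $b_1\dots b_h$ be the binary expansion of $t-1$. Define *live* nodes recursively, starting with the root. Let $u$ be live at depth $j-1$.

- If $b_j=1$, only its secret child is live.
- If $b_j=0$, all its children are live, and $u$ is called *open*.

Since $t-1<2^h-1$, there are at least two live leaves.

Reveal the secrets of all non-open nodes, one depth at a time. Whether a node is open depends only on secrets already revealed. Given the revealed information, the secrets of the open nodes therefore remain independent and uniform.

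Let $H$ be the set of leaves below the secret child of some open node. Let $r^0(x)$ be $r(x)$ with the digits at open nodes set to zero. This is determined by the revealed information. Comparing binary expansions at their first differing digit shows:

- if $x\notin H$, then $r(x)=r^0(x)\le t-1$, with equality when $x$ is live;
- if $x\in H$, then $r(x)\ge t$.

Thus all live leaves and all leaves in $H$ have zero loss before round $t$. Every leaf outside $H$ has loss 1 in round $t$.

**The reference run.** Run the learner up to its decision in round $t$, using the losses $\mathbb I[r^0(x)<i]$ on $y_i$ for $i<t$, and zero on the rest of $[0,1]$. Condition on the revealed information, on $y_1,\dots,y_{t-1}$, and on the learner's coins. This fixes the reference run.

In each oracle call, the synthetic part of the objective is $q(x)=c_0\|x\|^2+\langle c,x\rangle$, up to a constant. If $c_0=0$ and $c=0$, redefine $q=g$. Associate with the call the region

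$$\Omega=\{p\in\mathbb R^d:\ q(p)\le\min_{x\text{ a live leaf}}q(x)\}.$$

This is a closed ball, a half-space, or the complement of a nonempty open ball. Its interior contains no live leaf.

Leaves in $H$ have the same true past losses as live leaves. So if the true reply to the call lies in $H$, it also lies in $\Omega$. When $q$ was redefined, this follows from the tie-breaking rule.

**Claim.** *For each depth $j<h$, at most $10^d$ pairs $(u,z)$, with $u$ open at depth $j$ and $z\in Z_0$, have a leaf below $uz$ in $\Omega$.*

Suppose that $x\in\Omega$ is such a leaf. Every child of $u$ has a live leaf below it. Hence every point within $\lambda^j$ of $c_u$ is at distance at most $(a+2\lambda)\lambda^j<2a\lambda^j$ from a live leaf.

Unless $\Omega$ is a ball of radius below $2a\lambda^j$, it contains a closed ball of radius $2a\lambda^j$ that contains $x$. The center of this ball is within $(\frac12+2\lambda+2a)\lambda^j\le\lambda^j$ of $c_u$. Its interior would then contain a live leaf, which is impossible.

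So $\Omega$ is a ball of radius below $2a\lambda^j$. The centers $c_{uz}$ of all the pairs being counted lie within $\frac94a\lambda^j$ of its center, and they are $\frac12a\lambda^j$-separated. By volume there are at most $10^d$ of them. This proves the claim.

**Conclusion.** By the claim, each region meets $H$ with probability at most $h(10/24)^d\le h2^{-d}$. Each fixed leaf lies in $H$ with probability at most $h\,24^{-d}$. The reference run has at most $Q$ regions and touches at most $Q+1$ leaves. All of them avoid $H$ with probability at least

$$1-(2Q+1)h2^{-d}\ge\tfrac12 .$$

On this event the true and reference runs coincide, by induction on the queries. Their objectives and evaluations agree outside $H$, and both oracle replies lie outside $H$. The learner therefore plays outside $H$ in round $t$ and incurs loss 1. Summing over $t$ gives expected regret at least $T/2$. ∎
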